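# The Convex Hull of a Single-Period Relaxation for Big-Bucket Lot-Sizing Problems: Zero Setup Case with Constant Divisible Data

Claude

*Autonomous unpublished manuscript*

Doostmohammadi and Akartunalı studied the two-period relaxation $X^{2PL}$ of big-bucket lot-sizing with zero setup times through a single-period set $PIR_1$. They gave sufficient conditions for cover and reverse cover inequalities to define facets of $conv(PIR_1)$. We give a complete linear description of this polyhedron when all items have the same demand $d$ and the same production bound $M$, and $M$ is a multiple of $d$. The capacity is arbitrary. The description needs a new family of facets and can be separated in polynomial time. Its facets have a bounded number of distinct coefficients, which fails already for $M=d+1$. For arbitrary positive data, we also determine exactly when the period extension of a nontrivial facet of $conv(PIR_1)$ is a facet of $conv(X^{2PL})$.

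Key words: Lot-Sizing; Integer Programming; Polyhedral Analysis; Convex Hull.

Mathematics Subject Classification: 90B30; 90C11; 90C57.

---

## 1. Introduction

In big-bucket lot-sizing, several items compete for the capacity of each period. Cutting planes that capture this competition are usually derived from relaxations with one or two periods. Doostmohammadi and Akartunalı [3, 4] found several families of facets for one such relaxation, $PIR_1$, in which each item has both a demand and a production bound. We ask what the remaining facets are. All our results concern zero setup times, and they are as follows.

1. For a common demand $d$ and a common bound $M\in d\mathbb Z$, we describe $conv(PIR_1)$ completely (Theorem 3.1) and separate over it in polynomial time (Proposition 5.1). The description uses new *replacement inequalities*, for which we give facet-defining conditions (Proposition 3.4).
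2. Without divisibility, identical items can produce facets with arbitrarily many distinct coefficients (Proposition 3.5).
3. For arbitrary positive data, we give a necessary and sufficient condition for the period extension of a nontrivial facet to be a facet of the two-period relaxation (Theorem 4.1).

### 1.1 A Formulation for Big-Bucket Lot-Sizing

Let $I=\{1,\dots,NI\}$ be the set of items, and let $x^i_t$, $y^i_t$, $s^i_t$ be the production, setup and inventory variables. With one machine, unit production times and zero setup times, the problem is to minimize setup and holding costs subject to

$$x^i_t+s^i_{t-1}-s^i_t=d^i_t,\qquad \sum_{i\in I}x^i_t\le C_t,\qquad x^i_t\le M^i_ty^i_t,\qquad x,s\ge0,\quad y\text{ binary}.$$

The bound $M^i_t$ is the smaller of the capacity and the remaining demand. If all demands equal $d$, it is therefore either the capacity or a multiple of $d$.

### 1.2 Literature Review

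The two-period relaxation is due to Akartunalı et al. [1]. In [3], cover and reverse cover inequalities and their item extensions are shown to define facets of $conv(PIR_1)$ under sufficient conditions. Their period extensions are shown to be valid, and separation is based on integer programs. The journal version [4] adds a further two-period family and separation heuristics.

For identical items, earlier work treats the two extreme values of $M$. If $M=d$, then $PIR_1$ is essentially the constant-capacity single node flow set, whose convex hull was found by Padberg, Van Roy and Wolsey [9]. If only the capacity $C$ limits production, it is the zero setup time case of the model of Miller, Nemhauser and Savelsbergh [7], who introduced cover and reverse cover inequalities for that model. They treat constant data by linear programming in [8]. The new part of our description is the range $d<M<C$, in which both lot sizes matter.

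Related convex hulls are known for 0–1 knapsacks with two weights [11] or divisible weights [10], continuous knapsacks with divisible capacities and general integer variables [12], and extensions of the constant-capacity flow set [13]. Our rounded cover inequalities use mixed integer rounding and its two-step form [2]. The simplest new replacement inequality resembles the three-slope functions of [5]. Much of the completeness proof uses the technique of Lovász [6], which finds a listed inequality that is tight at all optimal solutions.

Section 2 defines the relaxations, and Section 3 analyzes $PIR_1$. Section 4 returns to the two-period space, and Section 5 treats separation.

## 2. The Relaxations $X^{2PL}$ and $PIR_1$

All data are positive, and the cumulative demands satisfy $\widetilde d^i_1\ge\widetilde d^i_2$. The set $X^{2PL}$ consists of the points with $x,s\ge0$ and $y$ binary such that, for $i\in I$ and $t=1,2$,

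$$x^i_t\le\widetilde M^i_ty^i_t,\qquad x^i_t\le\widetilde d^i_ty^i_t+s^i,\qquad \sum_{i\in I}x^i_t\le\widetilde C_t,$$

$$x^i_1+x^i_2\le\widetilde d^i_1y^i_1+\widetilde d^i_2y^i_2+s^i,\qquad x^i_1+x^i_2\le\widetilde d^i_1+s^i.$$

Keeping one period and dropping its index gives

$$PIR_1=\Big\{(x,y,s):\ x^i\le M^iy^i,\ \ x^i\le d^iy^i+s^i\ (i\in I),\ \ \sum_{i\in I}x^i\le C,\ \ x,s\ge0,\ \ y\text{ binary}\Big\}.$$

Both convex hulls are full-dimensional polyhedra [1, 3]. We call the linear constraints of $PIR_1$ and the bounds $y^i\le1$ *trivial*. We write a general inequality as

$$\sum_{i\in I}(p_ix^i-h_is^i-f_iy^i)\le\delta,\tag{1}$$

and put

$$q_i=p_i-h_i,\qquad g_i(0)=0,\qquad g_i(z)=p_iz-h_i(z-d^i)^+-f_i\quad(z>0).$$

A point of $PIR_1$ is *tight* if it satisfies (1) with equality.

**Proposition 2.1** *Let (1) define a nontrivial facet of $conv(PIR_1)$. Every trivial inequality is strict at some tight point. Moreover, $p_i,q_i,h_i,f_i\ge0$, and all four vanish if $p_i=0$. At a tight point, $h_i>0$ implies $s^i=(x^i-d^i)^+$, and $f_i>0$ implies that $y^i=1$ exactly when $x^i>0$.*

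**Proof.** The first claim holds because the facet is nontrivial. We have $h_i\ge0$ since $s^i$ is unbounded. If $f_i<0$ or $p_i<0$, all tight points would have $y^i=1$ or $x^i=0$, respectively. The last sentence follows by decreasing $s^i$ or $y^i$.

If $h_i>0$, we can decrease $x^i$ and $s^i$ together at a tight point with $s^i>0$, so $q_i\ge0$. If $p_i=0<f_i$, all tight points would have $x^i=M^iy^i=0$. □

## 3. Polyhedral Analysis of $PIR_1$

In Sections 3.1–3.3 we assume that $d^i=d$ and $M^i=md$ for all $i$, where $m$ is a positive integer. This includes a common bound $M\ge C$, which can be raised to a multiple of $d$ without changing the set. We scale so that $d=1$, and write

$$K=\lfloor C\rfloor,\qquad\rho=C-K,\qquad\lambda=1-\rho,\qquad v_i=g_i(1),\qquad v(W)=\sum_{i\in W}v_i.$$

**Definition 3.1**

- An *allocation* is a vector $x\in[0,m]^I$ with $\sum_ix^i\le C$. Its *slack* is $C-\sum_ix^i$, and its *value* is $\sum_ig_i(x^i)$. It *uses* $i$ if $x^i>0$.
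- The *segments* of item $i$ are $[0,1]$ and $[1,m]$, with *slopes* $p_i$ and $q_i$.
- An allocation is *basic* if all its entries lie in $\{0,1,m\}$, or if it has no slack and all entries but one lie in this set.

A box cut by the capacity constraint, with one segment or $\{0\}$ as the side for each item, has basic vertices. Hence an inequality (1) with $h,f\ge0$ is valid if and only if every basic allocation has value at most $\delta$. All entries of a basic allocation, and its slack, lie in $\mathbb Z\cup(\mathbb Z+\rho)$.

### 3.1 Reverse Cover and Rounded Cover Inequalities

Let $S,A,B,D\subseteq I$ be disjoint, with $|S|<C$. Write $C-|S|=km+r$, where $k$ is an integer and $0<r\le m$.

**Proposition 3.1** *The following **reverse cover inequality** is valid for $PIR_1$:*

$$\sum_{i\in S}(x^i-s^i)+\sum_{i\in B}(x^i-ry^i)\le C-(k+1)r.\tag{2}$$

**Proof.** If more than $k$ items of $B$ are set up, use the capacity constraint. Otherwise the left side is at most $|S|+k(m-r)$, which equals the right side. □

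For $|B|>k$ and $r\le m-1$, this is the item-extended reverse cover inequality of [3], or a flow cover inequality [9] if $S=\emptyset$.

**Proposition 3.2** *Let $\rho>0$ and $e\in\{\lceil r\rceil,m\}$. The following **rounded cover inequality** is valid for $PIR_1$:*

$$\sum_{S}(x^i-s^i)+\sum_{A}(x^i-s^i-\rho y^i)+\sum_{B}(x^i-\rho e\,y^i)+\lambda\sum_{D}(x^i-\rho y^i)\le C-\rho(ek+\lceil r\rceil).\tag{3}$$

**Proof.** Take a basic allocation using $b$ items of $B$. Then $C$ minus its value equals $\rho eb$ plus contributions from the slack, the second segments of $S$, and the items outside $S\cup B$. A positive amount $z$ contributes $\rho+(z-1)^+$ in $A$, $\rho(z+\lambda)$ in $D$, and $z$ elsewhere. Each contribution is at least $\rho\lceil z\rceil$.

These amounts total at least $(k-b)m+r$. For $b\le k$, the difference is therefore at least

$$\rho\big(eb+(k-b)m+\lceil r\rceil\big)\ge\rho(ek+\lceil r\rceil).$$

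For $b>k$, the term $\rho eb$ suffices. □

### 3.2 Replacement Inequalities

The next family accounts for the ways in which several small lots can replace a lot of size $m$. Let $\rho>0$, $m\ge2$ and $k\ge1$. For disjoint $S,B,J\subseteq I$ with $|S|=K-km$, consider

$$\sum_{S}\big(x^i-s^i-(1-\sigma)y^i\big)+\sum_{B}\big(x^i-(m-\beta)y^i\big)+\sum_{J}(p_jx^j-h_js^j-f_jy^j)\le\sigma|S|+k\beta.\tag{4}$$

**Lemma 3.1** *Inequality (4) is valid under the following conditions, in which $l$ is an integer.*

- (V1) $\lambda\le\sigma\le1$ and $0\le\beta\le\lambda+(m-1)\sigma$.
- (V2) For $j\in J$: $h_j,f_j\ge0$, $v_j\le\lambda$, $g_j(m)\le\beta$, and $g_j(l+\rho)\le l\sigma$ for $0\le l\le m-1$.
- (V3) $v(W)\le\beta$ for $W\subseteq J$ with $|W|\le m$.
- (V4) $v(W)+g_j(l+\rho)\le\beta$ for $j\in J$, $1\le l\le m-1$ and $W\subseteq J\setminus\{j\}$ with $|W|\le m-l$.

**Proof.** By (V1), the items of $B$ also satisfy (V2). Conditions (V3) and (V4) extend to $J\cup B$ as well. Indeed, an item of $B$ has value $z-m+\beta$, and any other item occurring in these conditions has value at most its amount minus $\rho$.

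Take a basic allocation, and discard the amounts outside $S\cup B\cup J$ and in the second segments of $S$. Let $a$ items of $S$ be below 1, and let $k-u$ items of $J\cup B$ be at $m$. For the other items of $J\cup B$, let $V$ be their total value and $N$ the sum of the integer parts of their amounts. The capacity constraint gives $N\le mu+a$. We must show that $V\le u\beta+\sigma a$. If an item of $S$ is at $\rho$, we need a bound smaller by $\sigma-\lambda$.

If $u\ge1$, form $u$ groups to which (V3) or (V4) applies, leaving at most $a$ items at level 1. An item at $\rho$ can be ignored. This gives $V\le u\beta+\lambda a$, which suffices in both cases.

If $u\le0$, then $V\le\sigma N\le u\beta+\sigma a$. If an item of $S$ is at $\rho$, then $a\ge1$, $V\le\lambda N$, and

$$\lambda N-u\beta\le\sigma(N-mu)-(\sigma-\lambda)(N-u).$$

This gives the smaller bound unless $N=u=0$, in which case that bound is immediate. □

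We now make the conditions explicit. Choose $T\subseteq J$ with $n=m-|T|\ge1$, and numbers $\kappa\in[0,\lambda]$ and $\gamma_j\in[\kappa,\lambda]$ for $j\in T$. Let $\Psi$ be the convex piecewise linear function on $[0,m+\rho]$ with $\Psi(0)=0$ and slope $\kappa$ on $[0,n+\rho]$, followed by unit intervals with the slopes $\gamma_j$ in nondecreasing order. Put

$$\beta=\Psi(m+\rho)=\kappa(m+\rho)+\sum_{j\in T}(\gamma_j-\kappa),\qquad E_j(z)=\begin{cases}\gamma_j+\kappa(z-1),&j\in T,\\ \Psi(z),&j\in J\setminus T.\end{cases}$$

For each $j\in J$ separately, we require

$$\begin{gathered}h_j,f_j\ge0,\qquad g_j(1)\le E_j(1),\qquad g_j(m)\le\beta,\\ g_j(l+\rho)\le\min\{l\sigma,E_j(l+\rho)\}\quad(l=0,\dots,m-1).\end{gathered}\tag{5}$$

**Definition 3.2** Partition $T$ into possibly empty sets $T_1,T_2$, and let $\nu=n/(n+\rho)$. Choose a row of Table 1, and set $\gamma_j=\lambda$ on $T_1$ and $\gamma_j=\gamma$ on $T_2$. Any resulting inequality (4) that satisfies (5) is a **replacement inequality**.

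Table 1: Parameters of the replacement inequalities.

| Row | $\kappa$ | $\gamma$ | $\sigma$ |
|---|---|---|---|
| 1 | $0$ | $\lambda$ | $\lambda$ |
| 2 | $\lambda$ | $\lambda$ | $(1+\rho)\lambda$ |
| 3 | $\lambda/(1+\rho)$ | $\lambda$ | $\lambda$ |
| 4 | $\nu\lambda$ | $\lambda$ | $(1+\rho\nu)\lambda$ |
| 5 | $\nu\lambda$ | $\lambda$ | $(1+\rho)\nu\lambda$ |
| 6 | $\nu\lambda/(1+\rho\nu)$ | $\lambda/(1+\rho\nu)$ | $\lambda$ |
| 7 | $\lambda/(1+\rho)$ | $\lambda/((1+\rho)\nu)$ | $\lambda$ |

Since $g_j$ is affine on $[1,m]$, only those $l$ that belong to $\{0,1,n,n+|T_2|,m-1\}$ matter in (5). Thus (5) reduces to at most nine linear inequalities in $(p_j,h_j,f_j)$.

**Proposition 3.3** *For any $\kappa$ and $\gamma_j$ as above, (5) implies (V2)–(V4). All replacement inequalities are valid for $PIR_1$.*

**Proof.** Condition (V2) is immediate. For $|W|\le m$ we have $v(W)\le\beta-\Psi(m+\rho-|W|)$. This gives (V3), and (V4) for $j\notin T$. For $j\in T$, the left side of (V4) is at most $\kappa(m+\rho)+\sum_T(\gamma_i-\kappa)=\beta$.

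Since $1/(1+\rho)\le\nu<1$, every row satisfies $\kappa\le\gamma\le\lambda\le\sigma\le1$ and $(1+\rho)\kappa\le\sigma$. Hence

$$\beta\le(m-1)\lambda+\sigma\le\lambda+(m-1)\sigma,$$

and Lemma 3.1 applies. □

Every row of the table produces facets.

**Proposition 3.4** *Let $S,T_1,T_2\ne\emptyset$, $|B|\ge k$ and $n\ge2$. Let $J$ consist of*

- *the items $j\in T$, with $p_j=\gamma_j/\lambda$, $f_j=\rho p_j$ and $q_j=\min\{\kappa,(\sigma-\gamma_j)/\rho\}$;*
- *a set $U$ of at least $n$ items, with $p_j=\kappa/\lambda$, $f_j=\rho p_j$ and $q_j=\kappa$;*
- *in rows 4–7, one extra item with the term $\gamma(x^j-\rho y^j)$.*

*Then (4) is a replacement inequality and defines a facet of $conv(PIR_1)$.*

**Proof.** Each item of $J$ has $g_j(\rho)=0$, $g_j(1+\rho)\le\sigma$, $q_j\le\sigma$, and $g_j\le E_j$ on $[1,m]$. Hence (5) holds.

Consider an equation satisfied by all tight points, and mark its coefficients by primes. If $h_i=0$, then $s^i$ can be increased, so $h'_i=0$. We use the following tight allocations.

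1. Put $S$ at 1 and any $k$ items of $B$ at $m$. The remaining $\rho$ may be idle or given to any item outside $B$. Thus $q'=0$ on $S$ and $g'_j(\rho)=0$ on $J$. Items with zero coefficients can take any part of it, so their primed coefficients vanish.
2. In allocation 1, add an item of $J$ with $v_j=\lambda$ at level 1, and remove $\lambda$ from any used item. Thus these items and those of $S\cup B$ have a common $p'$. Subtracting a multiple of (4), we may assume that it is zero. Then $v'_j=0$ for all $j\in J$ with $v_j=\lambda$.
3. In allocation 1, replace any item of $S$ by an item $j\in J$ at $1+\rho$ with $g_j(1+\rho)=\sigma$. Every row has such an item. Thus $v'$ has a common value $\sigma'$ on $S$, and $g'_j(1+\rho)=\sigma'$. If $\sigma=\lambda$, an item of $T_1$ at level 1 also serves, so $\sigma'=0$.
4. In allocation 1, replace any used item of $B$ by $T$ and any $n$ items of $U$, all at level 1. Give the remaining $\rho$ to any of them with $q_j=\kappa$, or omit one item of $U$ and raise another to $2+\rho$. Thus $v'=q'$ has a common value $\kappa'$ on $U$, and $q'_j=\kappa'$ for $j\in T$ with $q_j=\kappa$. Also $g'_i(m)=v'(T)+\kappa'(n+\rho)$ on $B$.
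5. In rows 4–7, replace the items of $U$ in allocation 4 by the extra item at $n+\rho$. Alternatively, put it at $n+1+\rho$ and omit one $j\in T$ with $\gamma_j=\gamma$. If $\gamma'$ is its primed slope, then $\kappa'=\nu\gamma'$, and $v'_j=\gamma'$ for these $j$.

We obtain $\kappa'=0$ from step 1 in row 1, from step 2 in row 2, and from $\gamma'=0$ in rows 4 and 5. In rows 3 and 7 we have $0=\sigma'=(1+\rho)\kappa'$. In row 6 we have $0=\sigma'=(1+\rho\nu)\gamma'$.

So $\kappa'=\sigma'=0$ and $v'=0$ on $T$ in every row. Each $j\in T$ occurs in step 3 or has $q_j=\kappa$, so $q'_j=0$. All primed coefficients now vanish. □

In rows 2–7, the items of $U$ have $0<h_j<p_j$. Every inequality derived for $PIR_1$ in [3] has $h_j\in\{0,p_j\}$, so those inequalities do not describe the convex hull.

**Example.** Let $NI=6$, $d=2$, $M=8$ and $C=11$, so that $m=4$ and $\rho=1/2$. Take $k=1$, $S=\{1\}$, $B=\{2\}$, $T_1=\{3\}$, $T_2=\{4\}$ and $U=\{5,6\}$. In the unscaled variables, rows 2 and 3 give the facets

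$$(2x^1-2s^1-y^1)+(2x^2-7y^2)+\sum_{j=3}^6(2x^j-s^j-2y^j)\le12,$$

$$3\sum_{j\in\{1,3,4\}}(x^j-s^j-y^j)+(3x^2-13y^2)+\sum_{j=5}^6(2x^j-s^j-2y^j)\le14.\qquad\square$$

### 3.3 The Convex Hull

**Theorem 3.1** *Let $d^i=1$ and $M^i=m\in\mathbb Z_{>0}$ for all $i\in I$, and let $C>0$.*

1. *If $C$ is an integer or $m=1$, then $conv(PIR_1)$ is described by the trivial inequalities and (2).*
2. *Otherwise, it is described by the trivial inequalities, (2), (3) and the replacement inequalities. It suffices to take the finitely many replacement inequalities in which each triple $(p_j,h_j,f_j)$, $j\in J$, is a vertex of (5).*

For the proof, fix a nontrivial facet (1), scaled so that $\max_ip_i=1$. Define

$$B=\{i:q_i=1\},\qquad A=\{i:p_i=1>q_i\},\qquad L=I\setminus(A\cup B),$$

$$A_0=\{i\in A:f_i=0\},\qquad A_+=A\setminus A_0,\qquad D=\{j\in L:f_j>0,\ q_j>0\}.$$

If $m=1$, Proposition 2.1 gives $h=0$, so $A=\emptyset$.

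#### Solutions and exchanges

A *solution* is a basic allocation of value $\delta$ with no flow in segments of slope zero.

**Lemma 3.2** *Consider a nonzero valid inequality with coefficients $p',q'$ and $h',f'\ge0$, each of which vanishes whenever the corresponding coefficient of (1) does. If every solution attains its right side, then it defines the same facet as (1).*

**Proof.** At a tight point $(x,y,s)$ of (1), the new left side is $\sum_ig'_i(x^i)$. Write $x$ as a convex combination of basic allocations within the same segments, keeping its zero entries. These all have value $\delta$, and none drops a used item with $f_i>0$. So $\sum_ig'_i$ is affine along this combination.

Deleting flow of slope zero changes neither value. If any is deleted, the result has slack, so no segment of positive slope is partly filled. The result is therefore still basic, and is a solution. Hence every tight point of (1) is tight for the new inequality. □

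It is convenient to argue with costs. A *covering* consists of amounts $x^i\in[0,m]$ and a nonnegative slack, with total at least $C$. Its *excess* is the total minus $C$, and its *cost* is the slack plus $\sum_i(x^i-g_i(x^i))$. Thus a used item pays $f_i$, and a unit of flow pays one minus its slope. Write $c_j=1-q_j$. Flow of slope 1 is *free*. All other flow, including slack, is *costly*.

Let $\omega=C-\delta$. By removing the excess, we see that

> every covering costs at least $\omega$, and a covering of cost $\omega$ with positive excess has no costly flow.

In particular, suppose that two coverings of cost $\omega$ exchange parts and remain coverings with the same total cost. Then each still costs $\omega$.

For $Y\subseteq A\cup B$, let $w(Y)=|Y\cap A|+m|Y\cap B|$. Call $Y$ an *optimal cover* if $w(Y)\ge C$ and $\sum_Yf_i=\omega$. We identify it with the covering that fills its free segments. The *rank* of a covering is the number of items of $B$ it uses.

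A solution is *mixed* if it has costly flow. It then fills the free segments of all used items and of $A_0$. The support of any other solution is an optimal cover.

Proposition 2.1 has three consequences.

- **(a)** Some solution has slack, so $\omega>0$. To see this, decompose a tight point with slack as in Lemma 3.2.
- **(b)** Each $i\in A_0$ is missing from some optimal cover, and $f_i>0$ on $B$. Indeed, if $p_i=1$ and $f_i=0$, a tight point with $y^i=0$ has no costly flow. If such an $i$ were in $B$, it could replace an item of positive cost there.
- **(c)** Each $i\in A_+\cup B$ lies in an optimal cover with $w(Y)>C$. Take a tight point with $x^i<y^i+s^i$ or $x^i<my^i$, respectively. The free range of $i$ is then partly filled, so there is no costly flow.

Thus optimal covers exist, and $|A_0|<C$. Write $C-|A_0|=k_0m+r$ with $k_0$ an integer and $0<r\le m$. An optimal cover that avoids $A_+$ has rank $k_0+1$.

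**Lemma 3.3** *Suppose that $r<m$ and that some optimal cover $Y$ avoids $A_+$. If an optimal cover or mixed solution $x$ has rank below $k_0$, then $A_+\neq\emptyset$ and $r=m-\lambda$.*

**Proof.** We may assume that both contain $A_0$. Divide the flow of $x$ outside $B$ and the first segments of $A_0$ into parts. Each used item of $A_+\cup L$ is one part. The slack and the second segments of $A_0$ are cut into units and at most one remainder. The parts total at least $m+r$. They have size 1 or $m$, except possibly one of size below $m$ and congruent to $r$ modulo 1.

Some collection of parts has size between $r$ and $m$. Take a part of size at least $r$ if there is one. Otherwise take the exceptional part, if any, and add units until $r$ is reached. Exchange this collection with an item of $Y\cap B$ not used by $x$.

We obtain two coverings of cost $\omega$, each containing a part. If either of them, or $x$, has positive excess, then its parts are items of $A_+$ at level 1. None of these can be dropped, so that excess equals $\lambda<1$. The two new excesses add up to $m-r$ plus the excess of $x$. Hence $A_+\ne\emptyset$ and $m-r\in\{\lambda,2\lambda\}$. Since $m-r\equiv\lambda\pmod 1$, we get $m-r=\lambda$. □

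For the next two lemmas, assume that $A_+\ne\emptyset$, so that $m\ge2$. An optimal cover meeting $A_+$ contains $A_0$ and has $w(Y)<C+1$. By (c), $\rho>0$. Call an optimal cover *exact* if it contains $A_0$ and has $w(Y)=K+1$. Every optimal cover meeting $A_+$ is exact. Replacing an item of such a cover by slack $\rho$ shows that

$$\varphi:=\max_{i\in A_+}f_i\le\rho.$$

Given a mixed solution $x$ and an exact cover $Y$, we define the *pieces* of $x$ as follows. Each used item outside $Y$ is one piece. The slack and the flows in second segments of $Y\cap A$ are cut into units and at most one piece of size $\rho$.

Exactly one piece is fractional. It has size $l+\rho$ with $0\le l\le m-1$, and it contains costly flow. All other pieces have size 1 or $m$. Items of $Y$ not used by $x$ are *missing*. They have size 1 in $A_+$ and size $m$ in $B$.

**Lemma 3.4** *No collection of integer pieces containing costly flow has the same size as a collection of missing items. Moreover, $Y$ can be chosen so that $x$ has one of two types.*

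- *Type 1: the missing items are $l+1$ items of $A_+$, and the fractional piece is the only piece.*
- *Type 2: the only missing item is in $B$, and the integer pieces are $m-1-l$ pieces of size 1.*

**Proof.** Exchanging collections of equal size turns $Y$ into a covering of cost $\omega$ and excess $\lambda$. This covering has no costly flow, which proves the first claim. It is also an exact cover that is closer to the support of $x$. For a closest $Y$, there are therefore no nonempty collections of equal size.

Let $a,b$ count the missing items of sizes $1,m$, and let $a',b'$ count the pieces of these sizes. Then

$$a-a'+m(b-b')=l+1\in[1,m],\qquad aa'=bb'=0.$$

If $b'>0$, then $a>m$, which gives collections of equal size. So $b'=0$. If $b=0$, we have type 1. Otherwise $a'\le m-1$, which forces $b=1$ and $a=0$. □

A *spare unit* is a unit of slack, an item of $L$ at level exactly 1, or the last unit of an item $j\in L$ with $f_j=0$ and $x^j\ge1$. Replacing an item of $A_+$ in an exact cover by a costly unit must raise the cost. Together with $q_j\le p_j$, this gives two facts.

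- **(d)** A spare unit costs more than $\varphi$. Hence a solution with a spare unit uses all of $A$.
- **(e)** If an exact cover contains $j\in A$ and $i\in A_+\setminus\{j\}$, then $c_j>f_i$. Hence a solution with $x^j\ge2$ uses $i$.

Call a mixed solution *regular* if its costly flow totals $\rho$ or is carried entirely by one item of $D$. Call it *irregular* otherwise. Replacing slack $\rho$ by an unused item of $A_+$ gives one more fact.

- **(f)** If a solution with slack does not use $i\in A_+$, then it is regular and $f_i=\rho$.

**Lemma 3.5** *An irregular solution has a spare unit or an item $j\in A$ with $x^j\ge2$. It is not of type 1.*

**Proof.** If it has neither, then by Lemma 3.4 only the fractional piece has costly flow. If that flow exceeds $\rho$, the piece is an item of $L$ with $f_j,q_j>0$. So the solution is regular.

A type 1 solution has no spare unit, by (d). If it has $j\in A$ with $x^j\ge2$, then $j\notin Y$ is its fractional piece, and there are two missing items $i,i'$. Take an exact cover $Y'$ containing $j$. By (e), $i\notin Y'$. Swapping $i$ and $j$ between $Y$ and $Y'$ produces an exact cover containing $j$ and $i'$, contrary to (e). □

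#### Proof of Theorem 3.1

**Case I: $A_+=\emptyset$.** This includes integer $C$ and $m=1$. All optimal covers have rank $k_0+1$, and (c) gives $r<m$. By Lemma 3.3, every mixed solution has rank $k_0$. Hence all solutions attain the right side of (2) with $S=A$, and Lemma 3.2 applies.

From now on, $A_+\ne\emptyset$. Consider (3) for the sets $A_0,A_+,B,D$. Take a solution of rank $b$ that is regular or is supported on an exact cover. The computation in Proposition 3.2 shows that its value in (3) is

$$C-\rho\big(eb+(k_0-b)m+\lceil r\rceil\big).$$

A solution supported on an optimal cover that avoids $A_+$ has value $C-\rho e(k_0+1)$.

**Case II: some optimal cover is not exact.** This cover avoids $A_+$, and $r\ne m-\lambda$. By Lemma 3.3, all exact covers have rank $k_0$ and no solution has type 2. All mixed solutions are thus regular and of rank $k_0$. Lemma 3.2 applies to (3) with $e=\lceil r\rceil$.

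**Case III: all optimal covers are exact, and all mixed solutions are regular.** Lemma 3.2 applies to (3) with $e=m$.

In the remaining cases, all optimal covers are exact and an irregular solution exists. By (b), $A_0=\emptyset$.

**Case IV: some irregular solution $x_*$ has slack.** It uses all of $A$, by (f). It has type 2 relative to a cover $Y$ of some rank $k\ge1$, and its fractional piece is slack $\rho$. Let $n\ge1$ of its unit pieces be costly, and put $t=m-n\ge1$. Then $|A|=K-mk+t$.

Because of the slack, each used item with $q_j>0$ is at level $m$. Hence $x_*$ uses no item of $D$. Also $q=0$ on $A$, with one possible exception: if $t=1$, the second segment of one item $i^*\in Y$ may form all the unit pieces.

*Every exact cover has rank $k$.* A smaller rank is impossible because $|A|+m(k-1)<C$. Relative to an exact cover of larger rank, an item of $B$ is missing, and the integer pieces of $x_*$ outside $B$ total at least $2m-1$. One of these pieces has costly flow. We can then choose a collection of size $m$ with costly flow, contrary to Lemma 3.4.

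*Every type 1 solution has costly flow $\rho$.* Otherwise its piece is an item $j\in D$ at $l+\rho$, with $l\ge1$. This piece costs as much as the $l+1$ missing items. Select two of them, $i$ and $i'$, with $i=i^*$ if $i^*$ is missing. In $x_*$, the piece can replace the other $l-1$ items, slack $\rho$ and a costly unit piece $u$. Hence

$$f_i+f_{i'}\ge\rho+\operatorname{cost}(u).$$

But $f_i\le\rho$, and $f_{i'}<\operatorname{cost}(u)$ by (d) or (e). This is a contradiction.

A type 2 solution that leaves $a$ items of $A$ unused has costly flow $n+\rho+a$. If $a\ge1$, then $t\ge2$, so $q=0$ on $A$. By (d) and Lemma 3.5, one item $j\in D$ then carries all the costly flow. Comparing its last unit with an unused item gives $c_j\le\varphi$. Let $D'$ be the set of items that arise in this way.

*A solution that uses $j\in D'$ has type 2, and $j$ carries all its costly flow.* In type 1, $j$ would carry $\rho$ at cost at most $\varphi$. It could then carry $n+\rho$ at cost at most $(n+1)\varphi$, which would improve $x_*$ by (d).

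In type 2, suppose that there is other costly flow. If $j$ is the fractional piece, moving a spare unit into $j$ lowers the cost. Otherwise $j$ is itself a spare unit, and there are two possibilities.

- The fractional piece has size $\rho$. It costs at least $\varphi$, since it can replace any item of $A$ in an exact cover. Item $j$ could carry it for $\rho c_j<\varphi$.
- The fractional piece is larger. It is then an item $j'\in L$, and optimality gives $c_{j'}\le c_j\le\varphi$. Moving the unit of $j$ into $j'$ lowers the cost.

Both are impossible. The three claims show that every solution attains the right side of

$$\sum_A(x^i-s^i-\rho y^i)+\sum_B\big(x^i-(m-\lambda t)y^i\big)+\lambda\sum_{D'}\big(x^i-(n+\rho)y^i\big)\le\lambda(K-kn).$$

This is a replacement inequality of row 1. To see this, split $A$ into $S$ and $T_1$ with $|T_1|=t$, so that $\Psi(z)=\lambda(z-n-\rho)^+$. Lemma 3.2 applies.

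**Case V: no irregular solution has slack.** Let $x_\circ$ be irregular, of type 2 relative to a cover $Y$ of rank $k\ge1$.

*Step 1: $Y$ contains an item $i_0\in A$ with $f_{i_0}=\rho$.* The solution in (a) is regular, so its only costly flow is slack $\rho$. Suppose that it uses all of $A$. Then $q=0$ on $A$ and $|A|\equiv K\pmod m$. By Lemma 3.5 and (d), $x_\circ$ also uses all of $A$. Its costly flow is below $m$ and congruent to $\rho$ modulo $m$, so it is regular, a contradiction. By (f), some item of $A$ therefore has $f_i=\rho$.

Let $Y_0$ be an exact cover containing such an item. It contains $A_<=\{j\in A:f_j<\rho\}$, since otherwise a swap lowers its cost. Its other items in $A$ have $q=0$, since the item can be replaced by slack.

The solution $x_\circ$ uses all of $Y_0\cap A$ for some such $Y_0$. This follows from (d) if it has a spare unit. Otherwise it follows from (e), because an item $j\in A$ with $x_\circ^j\ge2$ has $q_j>0$ and hence $f_j=\rho$. Now $x_\circ$ uses at most $|Y\cap A|+m-1$ items of $A$, and $|Y_0\cap A|\equiv|Y\cap A|\pmod m$. Thus $|Y\cap A|\ge|Y_0\cap A|>|A_<|$, as required.

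*Step 2: the facet has the form (4).* Let $S=(Y\cap A)\setminus\{i_0\}$, and let $J$ be the set of items outside $S\cup B$ with $p_j>0$. Then $|S|=K-km$, $q=0$ on $S$, and

$$\delta=v(S)+\sum_{i\in Y\cap B}g_i(m).$$

Put $\beta=\min_{Y\cap B}g_i(m)$ and $\sigma=\min_Sv_i$. If $S=\emptyset$, put $\sigma=\max\{\lambda,\max_Jg_j(1+\rho)\}$ instead.

Validity gives $g_i(m)\le\beta$ on $B\setminus Y$, and $g_j(\rho)\le0$ and $g_j(1+\rho)\le\sigma$ on $J$. Hence $\lambda\le\sigma<1$. For $j\in J$, we also have $f_j>0$ and $v_j\le\lambda$, with equality exactly on $A\cap J$. Any amounts on $J$ that total at most $m+\rho$ have value at most $\beta$, since they can replace an item of $Y\cap B$. The part of $x_\circ$ on $J$ attains $\beta$.

The inequalities (V3) and $g_j(m)\le\beta$, $j\in J$, are strict. Indeed, equality would yield a solution with slack. Being regular, it would use $m$ items of $A\cap J$ at level 1. Any $m$ such items would serve, so $q=0$ on $A$. Then $x_\circ$ would use all of $A$ and have costly flow at most $\rho$, a contradiction.

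Call $(W,j,l)$ a *tight triple* if (V4) holds with equality. Strictness gives $q_j>0$, and hence $|W|=m-l$. It also shows that the part of $x_\circ$ on $J$ is a tight triple.

If a tight triple has $l\le m-2$, moving a unit into $j$ shows that $q_j\le v_u$ for all $u\in W$. Therefore

$$\beta=v(W)+g_j(1+\rho)+(l-1)q_j\le(m-1)\lambda+\sigma,\tag{6}$$

with strict inequality if $W$ meets $L$.

If the triple of $x_\circ$ has $l=m-1$, then $j\in A$, since otherwise $W=\{i_0\}$ and $x_\circ$ is regular. In this case $\sigma\ge\lambda+\rho q_j>\max\{\lambda,q_j\}$ and $\beta\le\lambda+\sigma+(m-2)q_j$.

In either case, (V1) holds. We have $g_j(m-\lambda)\le\beta-\lambda\le(m-1)\sigma$ for $j\ne i_0$, and $q_{i_0}\le\sigma$. So (V2) follows by linearity, and (4) is valid by Lemma 3.1. Our facet is (4) plus nonnegative multiples of the bounds $0\le y^i\le1$, so it equals (4).

*Step 3: conditions (5) hold.* Let $\mathcal P$ be the polyhedron defined by (V1)–(V4) in the variables $\sigma$, $\beta$ and $(p_j,h_j,f_j)_{j\in J}$. Our point is a vertex of $\mathcal P$. Indeed, two points of $\mathcal P$ having it as their midpoint define the same facet, with the same scaling on $B$. They also have the same $\sigma$, which is fixed by an active constraint if $S=\emptyset$. Consequently, no other point satisfies all the active constraints with equality.

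Some tight triple has $l\le m-2$. Otherwise $\sigma>\lambda$ by Step 2, and the different point

$$\sigma=1,\qquad\beta=m-\rho,\qquad g_j(z)=z-\rho$$

would satisfy all the active constraints with equality. It follows that $m\ge3$ and

$$\beta<\lambda+(m-1)\sigma.\tag{7}$$

For $\sigma>\lambda$, this follows from (6). For $\sigma=\lambda$, we have $q=0$ on $A$. The triple of $x_\circ$ then has $l\le m-2$ and $W\cap L\ne\emptyset$, so (6) is strict.

Let $\kappa$ be the largest number such that

$$v(W)+\kappa(m+\rho-|W|)\le\beta\qquad(W\subseteq J,\ 1\le|W|\le m).$$

Then $\kappa>0$. A tight triple with $l\le m-2$ gives $\kappa\le q_j\le\lambda$. Put $T=\{j\in J:v_j>\kappa\}$.

Suppose that $|T|\ge m$. Then $\beta=v(W_0)+\rho\kappa$, where $W_0$ consists of any $m$ items with the largest $v_j$. Let $A'=\{j\in J:v_j\ge\min_{W_0}v\}$. Every $j\in A'$ can be included in $W_0$, so $q_j\le\kappa<v_j$. Thus $h_j>0$, and $g_j(l+\rho)<l\sigma$ for $l\ge2$.

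In a tight triple, $W\subseteq A'$, and $j\in A'$ forces $l=1$. Otherwise an unused member of $W_0$ would improve the value. All the active constraints therefore hold with equality at the point

$$\sigma=\lambda,\quad\beta=m\lambda,\quad g_j(z)=\min\{z,1\}-\rho\ \text{ on }A',\quad g_j(z)=\lambda(z-\rho)\ \text{ on }J\setminus A'.$$

This must be our point, which contradicts the strictness of (V3).

Hence $|T|\le m-1$ and $\beta=\kappa(m+\rho)+\sum_T(v_j-\kappa)$. Define $n$, $\Psi$ and $E_j$ using $\gamma_j=v_j$. The last slope of $\Psi$ is $\lambda$.

If $|T|\ge2$, put $T$ at level 1 and give the remaining $n+\rho$ to one $j\in T$. This shows that $q_j\le\kappa$. If $|T|\le1$, then $T\subseteq\{i_0\}$. Take a tight triple with $l\le m-2$, and swap $i_0$ into $W$ if it does not occur. Moving the unit of another member of $W$ into $i_0$ shows that $q_{i_0}\le\kappa$.

For $j\notin T\cup\{i_0\}$, apply (V4) with the best $m-l$ items of $T$ for $n\le l\le m-1$, or with $W=\{i_0\}$ and $l=m-1$ if $T=\emptyset$. Together with $v_j\le\kappa$ and linearity, this gives $g_j\le\Psi$ on $[1,m-\lambda]$. Thus (5) holds.

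*Step 4: the parameters come from Table 1.* Let $\kappa=\theta_0<\dots<\theta_\mu=\lambda$ be the distinct slopes of $\Psi$. We vary the $\mu+1$ parameters $\theta_0,\dots,\theta_{\mu-1},\sigma$, keeping the assignment of the items of $T$ to slopes fixed.

A *boundary line* is the line of a piece of $\Psi$ or of some $E_j$ with $j\in T$. Let $P_0=(\rho,0)$ and $P_1=(1+\rho,\sigma)$. Impose those of the following affine equations that currently hold:

- (E1) $\sigma=\lambda$;
- (E2) a given boundary line passes through $P_0$;
- (E3) a given boundary line passes through $P_1$.

There is at most one equation of each kind. At $\rho$, the lines $E_j$, $j\in T$, are positive, and the lines of $\Psi$ have distinct values. At $1+\rho$, distinct boundary lines have distinct values, except that for $n=1$ the first two pieces of $\Psi$ give the same equation.

We claim that at least $\mu+1$ equations hold. Otherwise the parameters can be moved in two opposite directions that preserve them. We extend this motion to the items.

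Let $\ell_j$ be the line that agrees with $g_j$ on $[1,m]$. We have $\ell_j(m-\lambda)<(m-1)\sigma$, by (7) for $j\notin T$ and by $q_j\le\kappa<\sigma$ for $j\in T$. So $g_j(l+\rho)\le l\sigma$ is strict for $l\ge2$, and $\ell_j$ contains at most one of $P_0,P_1$. Consider the contacts of $\ell_j$ with $E_j$ at $1,1+\rho,\dots,m-1+\rho$.

- If there are two or more contacts, $\ell_j$ is a boundary line, and we move it with that line. Equations (E2) and (E3) preserve its incidence with $P_0$ or $P_1$.
- Otherwise at most two incidences must be preserved. If they have distinct abscissae, interpolation preserves them. If both are at $1+\rho$, they remain the same condition by (E3).

Finally, keep $g_j(\rho)=0$ if it holds, and keep $h_j$ fixed otherwise. If $g_j(\rho)=h_j=0$, then $\ell_j$ contains $P_0$, so $h_j$ stays zero. This affine motion preserves all active constraints of (V1) and (5). By Proposition 3.3, it stays in $\mathcal P$ for a short distance in both directions. It is nonconstant, since $\sigma$, $\beta$ and the $v_j$, $j\in T$, determine the parameters. This contradicts Step 3 and proves the claim.

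Thus $\mu\le2$. If $\sigma=\lambda$, then (7) reads $\beta<m\lambda$, so the last line of $\Psi$ contains neither $P_0$ nor $P_1$. The possibilities are as follows.

- If $\mu=0$, then $\Psi(z)=\lambda z$ and only (E3) can hold. This is row 2.
- If $\mu=1$ and $\sigma=\lambda$, then (E2) fails, and (E3) reads $(1+\rho)\kappa=\lambda$. This is row 3.
- If $\mu=1$ and $\sigma>\lambda$, then (E2) reads $\kappa=\nu\lambda$, and (E3) reads $\sigma=\lambda+\rho\kappa$ or $\sigma=(1+\rho)\kappa$. These are rows 4 and 5.
- If $\mu=2$, all three equations hold. With $\gamma=\theta_1$, (E2) reads $\kappa=\nu\gamma$, and (E3) reads $\lambda=\gamma+\rho\kappa$ or $\lambda=(1+\rho)\kappa$. These are rows 6 and 7.

So the facet is a replacement inequality. In Cases IV and V, each triple is a vertex of (5), since otherwise the facet inequality would be the average of two nonproportional valid inequalities. □

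**Corollary 3.1** *Under the assumptions of Theorem 3.1, the number of distinct triples $(p_i,h_i,f_i)$ in a facet is bounded by an absolute constant.*

**Proof.** A replacement inequality involves at most three different systems (5), each with at most nine essential inequalities in three unknowns. The other families have at most five triples. □

The theorem also describes the case of item-dependent data $d^i,M^i\in\{1,m\}$. If $M^i=1$, substitute $s^i=0$ throughout and then append $s^i\ge0$. If $d^i=M^i=m$, delete all inequalities involving $s^i$ except $s^i\ge0$. These operations take a face and a projection, respectively, so they preserve completeness.

### 3.4 The Role of Divisibility

Corollary 3.1 does not extend to identical items with an arbitrary ratio $M/d$.

**Proposition 3.5** *Let $\tau\ge3$, $NI=2\tau$, $d^i=d=\tau+1$, $M^i=M=d+1$ and $C=\tau d-1$. Then $conv(PIR_1)$ has a facet with*

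$$p_b-p_{b+1}=b!\,(p_1-p_2)>0\qquad(b=1,\dots,\tau-1).$$

**Proof.** Put $\pi_b=\sum_{j=b}^\tau j!$ and $a=(\tau+1)!$. By induction,

$$\sum_{i=1}^b\pi_{i+1}=(b+1)\pi_b-\pi_0\qquad(0\le b\le\tau).$$

Call the items $b\le\tau$ large, and give them $p_b=\pi_b$, $h_b=0$ and $g_b(M)=a+\pi_{b+1}$. Give the other, small, items $p_i=h_i=\pi_0$ and $g_i(d)=a$. All $f_i$ are nonnegative. Let $\delta=\tau a-\pi_0$.

To check validity, we may assume that small items carry at most $d$. Suppose that $N$ items are used. If $N<\tau$, the value is at most $(\tau-1)a+\sum_{i=1}^\tau\pi_{i+1}=\delta$. Otherwise, let $H$ be the set of used large items and let $j=\max(H\cup\{0\})$. Since $a\le d\pi_j$, the value is at most

$$Na+\sum_{i\in H}\pi_{i+1}-\pi_j\big((N-\tau)d+|H|+1\big)\le\tau a+\sum_{i=1}^j(\pi_{i+1}-\pi_j)-\pi_j=\delta.$$

Let $X_b$ put the items $1,\dots,b-1$ at $M$, item $b$ at $d-b$, and any $\tau-b$ small items at $d$. For $b\ge2$, obtain $X'_b$ by replacing item $b-1$ with a small item and giving item $b$ one more unit. All these allocations have value $\delta$.

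Our inequality is a nonnegative combination of facet inequalities that are tight at these allocations and have $h=0$ on the large items. In each of them, the choices for $X_1$ show that the small items have a common value $a'=g_i(d)$. Comparing $X'_{b+1}$ with $X_{b+1}$, and $X_b$ with $X_{b-1}$, gives

$$p_{b+1}=g_b(M)-a'=(b+1)p_b-bp_{b-1}\qquad(2\le b\le\tau-1).$$

Hence $p_b-p_{b+1}=b!\,(p_1-p_2)$. Since $\pi_1>\pi_2$, at least one of these facets has $p_1>p_2$. □

## 4. Facets in the Original Space of $X^{2PL}$

We now allow arbitrary positive, item-dependent data. The following construction is the period extension of [3], applied to a general facet.

**Theorem 4.1** *Let $\{t,t'\}=\{1,2\}$, and let (1) define a nontrivial facet of $conv(PIR_1)$ for period $t$. For $\Lambda\subseteq\{i:h_i>0\}$, the inequality*

$$\sum_{i\in I}(p_ix^i_t-h_is^i-f_iy^i_t)+\sum_{i\in\Lambda}h_i\big(x^i_{t'}-\widetilde d^i_{t'}y^i_{t'}\big)\le\delta\tag{8}$$

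*is valid for $X^{2PL}$. It defines a facet of $conv(X^{2PL})$ if and only if $\widetilde d^i_{t'}<\min\{\widetilde M^i_{t'},\widetilde C_{t'}\}$ for all $i\in\Lambda$.*

**Proof.** Keep the variables of period $t$, and replace $s^i$ by $s^i-x^i_{t'}+\widetilde d^i_{t'}y^i_{t'}$ for $i\in\Lambda$. This maps $X^{2PL}$ into $PIR_1$, which proves validity.

If the condition fails for $i$, then $x^i_{t'}\le\widetilde d^i_{t'}y^i_{t'}$ is valid. Inequality (8) is the sum of a positive multiple of it and the inequality for $\Lambda\setminus\{i\}$, so it is not a facet.

Conversely, take $3NI$ affinely independent tight points of (1), with all variables of period $t'$ equal to zero. For each $i$, Proposition 2.1 provides a tight point with $x^i_t=y^i_t=0$, and we may take $s^i=0$. At this point, set $y^i_{t'}=1$ and

$$(x^i_{t'},s^i)=\begin{cases}(\widetilde d^i_{t'}+z,\ z),&i\in\Lambda,\\(z,\ 0),&i\notin\Lambda,\end{cases}\qquad z\in\{0,\epsilon\}.$$

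For small $\epsilon>0$, these $2NI$ points are feasible and tight. Their components in period $t'$ are linearly independent. We therefore have $5NI$ affinely independent tight points. □

The theorem applies to the period extensions of the nontrivial cover and reverse cover facets of [3], with or without item extension, for which validity was shown there. It also applies to the facets of Proposition 3.4.

The inequalities of Section 3 also give valid cuts for arbitrary data. Choose $d$ and $m$ with $md\ge\max_iM^i$. Replacing $s^i$ by $s^i+(d^i-d)^+y^i$ then maps $PIR_1$ into the set with constant data. We make no completeness claim in this generality.

## 5. Separation Algorithms

**Proposition 5.1** *Under the assumptions of Theorem 3.1, separation over $conv(PIR_1)$ reduces to $O(NI^2)$ assignment problems of size $NI$. It can be carried out in $O(NI^5)$ arithmetic operations, including rounding.*

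**Proof.** Check the trivial inequalities first. For (2) and (3), fix $|S|$, and fix $e$ in (3). All coefficients and the right side are then known. Each item outside $S$ takes the available term, possibly zero, that is largest at the given point. The best $S$ is found by sorting.

For the replacement inequalities, fix $|S|$, $|T_1|$, $|T_2|$ and a row of Table 1. Since $|S|\equiv K\pmod m$, there are

$$O\big((NI/m+1)\min\{m,NI\}^2\big)=O(NI^2)$$

choices. Each item belongs to $S$, to $T_1$, to $T_2$, or to none of them. Its best term in each role is found in constant time, using the vertices of (5) and, in the last role, also the term of $B$ and the zero term. Filling the roles with the prescribed cardinalities is an assignment problem, which can be solved in $O(NI^3)$ operations. □

## 6. Conclusions

For identical items whose production bound is a multiple of their demand, the trivial, reverse cover, rounded cover and replacement inequalities describe $conv(PIR_1)$. When the capacity is also a multiple of the demand, the first two families suffice. Theorem 4.1 carries every nontrivial facet to the two-period relaxation, but it does not describe all facets of that set.

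Proposition 3.5 shows that a description without divisibility must allow unboundedly many distinct coefficients. Such a description remains open, as do the facets that involve both capacities of $X^{2PL}$. We have not tested the replacement inequalities computationally.

## References

[1] K. Akartunalı, I. Fragkos, A.J. Miller, and T. Wu. Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS J. Comput.*, 28(4):766–780, 2016.

[2] S. Dash and O. Günlük. Valid inequalities based on simple mixed-integer sets. *Math. Program.*, 105:29–53, 2006.

[3] M. Doostmohammadi and K. Akartunalı. A polyhedral study of two-period relaxations for big-bucket lot-sizing problems: Zero setup case. Preprint, Optimization Online, 2015.

[4] M. Doostmohammadi and K. Akartunalı. Valid inequalities for two-period relaxations of big-bucket lot-sizing problems: Zero setup case. *Eur. J. Oper. Res.*, 267(1):86–95, 2018.

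[5] R.E. Gomory and E.L. Johnson. T-space and cutting planes. *Math. Program.*, 96:341–375, 2003.

[6] L. Lovász. Graph theory and integer programming. *Ann. Discrete Math.*, 4:141–158, 1979.

[7] A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi-item production planning model with setup times. *Math. Program.*, 94:375–405, 2003.

[8] A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. A multi-item production planning model with setup times: algorithms, reformulations, and polyhedral characterizations for a special case. *Math. Program.*, 95:71–90, 2003.

[9] M.W. Padberg, T.J. Van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Oper. Res.*, 33(4):842–861, 1985.

[10] Y. Pochet and R. Weismantel. The sequential knapsack polytope. *SIAM J. Optim.*, 8(1):248–264, 1998.

[11] R. Weismantel. Hilbert bases and the facets of special knapsack polytopes. *Math. Oper. Res.*, 21(4):886–904, 1996.

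[12] L.A. Wolsey and H. Yaman. Continuous knapsack sets with divisible capacities. *Math. Program.*, 156:1–20, 2016.

[13] L.A. Wolsey and H. Yaman. Convex hull results for generalizations of the constant capacity single node flow set. *Math. Program.*, 187:351–382, 2021.
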